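# Rate-Optimality of Goodness-of-Fit Tests for Gaussian Graphical Models via the Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Lin, Li, Tian and Huang (2023), which states that their Monte Carlo goodness-of-fit test detects dense alternatives at the minimax rate. Earlier arguments rest on a central limit theorem for sample correlation matrices, or on high-order Taylor expansions and moment calculations. We bound the mean of the statistic by the Cauchy–Schwarz inequality and its variance by two applications of the Gaussian Poincaré inequality. The resulting power bound holds in finite samples. The original statement omits a condition on the residual degrees of freedom, which we show to be necessary and sufficient for its power guarantee. We also give short proofs of corrected forms of the companion theorems on strong and union alternatives.

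## 1 Introduction

A Gaussian graphical model expresses conditional independence through zeros of the precision matrix. For a graph $G$ on $\{1,\dots,p\}$, the model $\mathcal M_G$ consists of the laws $\mathbf N_p(\mu,\Omega^{-1})$ with $\Omega_{ij}=0$ whenever $i\ne j$ are not adjacent.

Lin et al. (2023) proposed a Monte Carlo goodness-of-fit (MC-GoF) test of $H_0:P\in\mathcal M_{G_0}$. Their main result, Theorem 1, concerns clique-star shaped null graphs. It states that the test based on the sum of squared residual correlations attains the optimal separation rate in Frobenius norm. Their Theorems 2 and 3 treat the maximum norm and the union of the two alternatives.

This paper gives a simpler proof of these results.

### 1.1 Motivation

The difficulty in the main theorem is to control a sum of squared sample correlations when the variables are dependent. Its terms are correlated ratios with random denominators.

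Lin et al. import this control from a central limit theorem of Zheng et al. (2019). For the graph without edges, Leung and Shao (2019) had obtained it by expanding each ratio. Both routes also yield normal approximations, which a rate theorem does not require. Table 1 compares them with ours, and Appendix A discusses further work.

**Table 1.** Three approaches to the dense alternative.

| Aspect | Lin et al. (2023) | Leung and Shao (2019) | This paper |
|---|---|---|---|
| Mean | Hypergeometric series | Fourth-order Taylor expansion | Cauchy–Schwarz |
| Fluctuations | Cited limit theorem, then bounds on its variance formula | Gaussian moment calculations, partly by computer algebra | Poincaré inequality, twice |
| Form of result | Asymptotic | Asymptotic | Finite-sample |

### 1.2 Problem formulation

Let $X$ be an $n\times p$ matrix with i.i.d. rows from $P=\mathbf N_p(\mu,\Omega^{-1})$. Throughout, we assume the condition of Lin et al.

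**Condition 1.** The nodes of $G_0$ split into sets $\mathcal H$ and $\mathcal C$. Each node of $\mathcal H$ is adjacent to all other nodes, and there are no edges within $\mathcal C$. Moreover $|\mathcal H|\le n-3$, and either $p\ge n$ or $\mathcal H=\emptyset$.

Put $q=|\mathcal C|\ge2$ and $\nu=n-1-|\mathcal H|$. Regress each column $X_i$, $i\in\mathcal C$, on $[\mathbf 1_n,X_{\mathcal H}]$. The residuals lie in a space of dimension $\nu$. Let $\hat\gamma_{ij}$ be the cosine of the angle between residuals $i$ and $j$, and define, over ordered pairs in $\mathcal C$,
$$
T_1=\sum_{i\ne j}\hat\gamma_{ij}^2,\qquad T_2=\max_{i\ne j}\hat\gamma_{ij}^2 .
$$
Given the copies $\widetilde X^{(1)},\dots,\widetilde X^{(M)}$ described in Section 2, the MC-GoF test with statistic $T$ rejects at level $\alpha\in(0,1)$ when
$$
1+\#\{m:T(\widetilde X^{(m)})\ge T(X)\}\le\alpha(M+1).
$$
Its power is denoted by $\beta_n(P;\alpha,T)$. We assume throughout that $\alpha(M+1)\ge1$, since otherwise the test never rejects. This is weaker than the requirements on $M$ in Lin et al.

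### 1.3 Main contributions

1. We prove a finite-sample power bound (Proposition 2), from which the power statements of the main theorem follow by substitution. The key step is that a reflection makes the gradient of $T_1$ in one column conditionally centred. The variance of $T_1$ is then bounded by expectations involving two columns at a time.

2. We determine exactly when the power guarantee of the main theorem holds. The original proof treats $\nu$ as if it were $n$. The guarantee is true if and only if $\liminf\nu/n>0$ (Theorem 1 and Proposition 3).

3. We treat the strong and union alternatives using one elementary tail bound, and derive all lower bounds from one Gaussian integral.

The proofs of Theorems 1–3 use no limit theorem and no result of Lin et al. We also prove the form of the Poincaré inequality that we need.

## 2 Sampling Exchangeable Copies

We recall the sampler of Lin et al., which builds on Besag and Clifford (1989). A *residual rotation* at node $i$ does nothing if $i$ has at least $n-1$ neighbours. Otherwise it regresses $X_i$ on $\mathbf 1_n$ and the neighbouring columns. It keeps the fitted vector and the length of the residual, and draws a new direction uniformly in the residual space.

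The sampler first makes $L\ge1$ sweeps of rotations in the order $1,\dots,p$. Starting from the result, it generates each copy independently by $L$ sweeps in the reverse order.

Let $R=(\rho_{ij})$ be the correlation matrix of $\Omega_{\mathcal C}^{-1}$, where $\Omega_{\mathcal C}$ is the $\mathcal C\times\mathcal C$ block of $\Omega$. Let $U$ be a $\nu\times q$ matrix with i.i.d. $\mathbf N_q(0,R)$ rows and columns $U_i$. Write
$$
u_i=U_i/|U_i|,\qquad r_{ij}=\langle u_i,u_j\rangle .
$$
The first part of the next proposition is the reduction used by Lin et al.

**Proposition 1.** *The arrays of residual correlations of $X,\widetilde X^{(1)},\dots,\widetilde X^{(M)}$ are independent. That of $X$ has the law of $(r_{ij})$, and that of each copy has the law of $(r_{ij})$ with $R=I$.*

*Consequently, for any statistic $T$ of the residual correlations, the test has level $\alpha$. With $\widetilde T=T(\widetilde X^{(1)})$, its power satisfies*
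$$
1-\beta_n(P;\alpha,T)\le\frac2\alpha\,\mathbb P(\widetilde T\ge T).\tag{1}
$$

## 3 Power Analysis

### 3.1 Setup and Framework

Write
$$
D_F=\|R-I\|_F,\qquad D_\infty=\max_{i\ne j}|\rho_{ij}|,\qquad\lambda=\|R\|.
$$
Fix $b_0\in(1,\infty)$, and let $\operatorname{cond}$ denote the condition number. The alternatives are
$$
\begin{aligned}
\Theta_{n1}(b)&=\{\Omega: D_F\ge b\sqrt{q/n},\ \operatorname{cond}(\Omega_{\mathcal C})\le b_0\},\\
\Theta_{n2}(b)&=\{\Omega: D_\infty\ge b\sqrt{\log(q)/n}\},\\
\Theta_{n3}(b)&=\Theta_{n1}(b)\cup\Theta_{n2}(b).
\end{aligned}
$$
We exclude $b_0=1$ because it makes $\Theta_{n1}(b)$ empty.

These sets are scaled by $n$, whereas the test effectively sees $\nu$ observations. The following condition links the two.

**Condition 2.** There is $c>0$ such that $\nu\ge cn$ for all large $n$.

### 3.2 Theoretical Results

**Dense alternatives.** The basic estimate assumes no relation between $q$ and $n$.

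**Proposition 2.** *There is an absolute constant $K$ such that, if $\nu\ge7$ and $D_F>0$, then*
$$
1-\beta_n(P;\alpha,T_1)\le\frac{K\lambda^2}{\alpha}\left(\frac{q^2}{\nu^2D_F^4}+\frac1{\nu D_F^2}\right).\tag{2}
$$

**Theorem 1.** *Suppose $q/n\to\gamma\in(0,\infty)$. In (a) and (b), assume Condition 2.*

*(a) For every $\epsilon>0$ there is a constant $b$ such that*
$$
\liminf_n\ \inf_{\Omega\in\Theta_{n1}(b)}\beta_n(P;\alpha,T_1)\ge1-\epsilon .
$$
*This remains true if the bound on the condition number is removed from $\Theta_{n1}(b)$.*

*(b) Suppose $\operatorname{cond}(\Omega_{\mathcal C})$ is bounded and $D_F\to\infty$. If $\alpha_nD_F^4\to\infty$ and $\alpha_n(M+1)\ge1$, then $\beta_n(P;\alpha_n,T_1)\to1$.*

*(c) Let $0<\alpha<\beta<1$ and $q/n\le\kappa$. There is $b>0$ such that*
$$
\limsup_n\ \sup_\phi\ \inf_{\Omega\in\Theta_{n1}(b)}\mathbb E\phi<\beta ,
$$
*where $\phi$ ranges over all level-$\alpha$ tests of $H_0$.*

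Condition 2 excludes no case in which the original part (a) is true.

**Proposition 3.** *If $q/n\to\gamma\in(0,\infty)$ and Condition 2 fails, then for every $b>0$ and every choice of $M$,*
$$
\liminf_n\ \inf_{\Omega\in\Theta_{n1}(b)}\beta_n(P;\alpha,T_1)\le\alpha .
$$

Condition 1 allows this situation, for example with $q=n$ and $|\mathcal H|=n-3$.

**Strong alternatives.** For the maximum statistic, the error bound is exponential.

**Theorem 2.**

*(a) For all $n$ and $q$,*
$$
1-\beta_n(P;\alpha,T_2)\le\frac{2q^2}{\alpha}\exp\left(-\frac{\nu D_\infty^2}{18}\right).
$$

*(b) If $\nu\ge n/3$, $\alpha_nq^2\to\infty$ and $\alpha_n(M+1)\ge1$, then $\inf_{\Theta_{n2}(16)}\beta_n(P;\alpha_n,T_2)\to1$. With Condition 2 in place of $\nu\ge n/3$, the same holds on $\Theta_{n2}(\sqrt{72/c})$.*

*(c) If $q\to\infty$, $\log(q)/n\to0$ and $0<b<1$, then $\limsup_n\sup_\phi\inf_{\Theta_{n2}(b)}\mathbb E\phi\le\alpha$, where $\phi$ ranges over all level-$\alpha$ tests.*

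**Union alternative.** Let $T_3=\max(S_1,S_2)$, where
$$
S_1=\frac{\nu}{2q}\Big(T_1-\frac{q(q-1)}\nu\Big),\qquad S_2=\nu T_2-4\log q+\log\log q .
$$

**Theorem 3.** *Suppose Condition 2 holds and $q/n\to\gamma\in(0,\infty)$.*

*(a) For every $\epsilon>0$ there is $b$ such that $\liminf_n\inf_{\Theta_{n3}(b)}\beta_n(P;\alpha,T_3)\ge1-\epsilon$.*

*(b) Theorem 1(c) holds with $\Theta_{n3}(b)$ in place of $\Theta_{n1}(b)$.*

**Remark 1.** Theorem 1(b) of Lin et al. leaves the scaling of $\alpha_n$ unspecified. Their Corollary 1 allows $\alpha_n=1/\log n$ however slowly $D_F$ diverges, and Appendix C.6 gives a counterexample to that version. Some link between $\alpha_n$ and $D_F$ is therefore needed. Ours covers every fixed level, but we do not claim that it is the weakest possible.

**Remark 2.** The original Theorem 2(a) is stated with $\log q$, but its proof uses $D_\infty\ge16\sqrt{\log(q\vee n)/n}$. At that threshold, and for $\nu\ge n/3$, our bound is at most $2/(\alpha n^2)$. This is below $\epsilon$ under their assumption $n>\max(10/\alpha,8/\epsilon)$.

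Their $T_3$ has $n$ in place of $\nu$. We use $\nu$ because the null mean of $T_1$ is $q(q-1)/\nu$. Our proof also covers their normalisation when $|\mathcal H|$ is bounded, and we make no claim for it otherwise.

## 4 Discussion

Two moments suffice for rate-optimality, and both can be bounded without expanding the denominators of the sample correlations. The argument does not give the limiting power. Its constant $b$ also grows polynomially in $1/(\alpha\epsilon)$, whereas normal approximation gives logarithmic growth.

Leung and Shao (2019) expected their upper bound on $q/n$ to be unnecessary. Proposition 2 confirms this for the rate $\sqrt{q/n}$ when $\lambda$ is bounded. It does not settle the case in which both $\lambda$ and $q/n$ diverge.

# Appendix

## Notation

For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The letter $K$ denotes an absolute constant that may change between lines.

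## A Connections with existing works

**Sums of squared correlations.** Schott (2005) found the null limit of $T_1$. The closest result to Theorem 1 is that of Leung and Shao (2019), who found the limiting worst-case power of Schott's test for bounded $q/n$. They need no bound on the condition number, so the last assertion of Theorem 1(a) is essentially theirs. Even the rate part of their proof uses their Taylor expansion and moment estimates.

Cai and Ma (2013) treat the null hypothesis of identity covariance, where the statistic is a polynomial with an explicit variance. Hansen et al. (2026) obtain the local power of a studentised statistic, averaged over a prior, by contiguity. Hounyo et al. (2026) study the moments and power of a sum of squared correlations for serially correlated data.

**Sources of the tools.** The proof of Lemma 3 is the rotation argument of Maurey and Pisier (Pisier, 1986). Iterating the Poincaré inequality when first derivatives are centred is a known device (Bobkov et al., 2015; Götze and Sambale, 2016). So is the use of symmetry to centre derivatives conditionally (Klartag, 2009; Barthe and Cordero-Erausquin, 2013). Our contribution is to apply these devices to $T_1$ conditionally on the column just differentiated, so that only mixed derivatives appear.

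Lemma 1 is an elementary form of keeping the degree-two term in Mehler's expansion. Zhao (2026) uses such expansions for correlation determinants.

The dense prior in our lower bound is a rescaling of that of Cai and Ma (2013). The determinant identity used to analyse it is standard; see Berthet and Rigollet (2013) and Cai et al. (2015).

## B Proof sketch for the dense alternative

**Step 1.** By (1), it suffices to compare $T_1$ with one independent null copy.

**Step 2.** Their means differ by at least $\frac23D_F^2$. The reason is that $\mathbb Er_{ij}^2-1/\nu$ is a squared $L^2$ norm, which can be bounded below by testing against a quadratic.

**Step 3.** Their variances are at most $K\lambda^2(q^2/\nu^2+D_F^2/\nu)$. The Poincaré inequality, used twice, reduces this to bounding the derivative of $T_1$ in two distinct columns $i$ and $j$. Only $r_{ij}^2$ contributes to that derivative.

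Chebyshev's inequality then gives (2).

## C Proofs

### C.1 Proof of Proposition 1

Let the columns of the $n\times\nu$ matrix $\Gamma=\Gamma(X_{\mathcal H})$ be an orthonormal basis of the residual space, and put $W=\Gamma^\top X_{\mathcal C}$. Then $\hat\gamma_{ij}$ is the cosine between $W_i$ and $W_j$.

Given $X_{\mathcal H}$, we have $X_{\mathcal C}=[\mathbf 1_n,X_{\mathcal H}]B+E$, where $B$ is fixed and $E$ has i.i.d. $\mathbf N_q(0,\Omega_{\mathcal C}^{-1})$ rows. Hence $W=\Gamma^\top E$ has $\nu$ i.i.d. rows with this same law. Rescaling its columns to unit variance gives $U$ and preserves the cosines.

A node of $\mathcal H$ has $p-1\ge n-1$ neighbours, so its column never changes. A node of $\mathcal C$ has neighbourhood $\mathcal H$, so its rotation gives one column of $W$ a fresh uniform direction. Each copy overwrites all $q$ directions. This proves the distributional claims. Under $H_0$ we have $R=I$, so the $M+1$ statistics are i.i.d. and the test has level $\alpha$.

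Let $J$ count the copies with $T(\widetilde X^{(m)})\ge T(X)$. The test accepts exactly when $J\ge\lfloor\alpha(M+1)\rfloor$, and this threshold is at least $\alpha(M+1)/2$. Since $\mathbb EJ=M\,\mathbb P(\widetilde T\ge T)$, Markov's inequality gives (1). ∎

From now on we regard the statistics as functions of $U$.

### C.2 Power guarantee for the dense alternative

We use two lemmas, proved at the end of this subsection.

**Lemma 1.** *For $i\ne j$,*
$$
\mathbb Er_{ij}^2\ge\frac1\nu+\frac{\nu-1}{\nu+2}\,\rho_{ij}^2,
$$
*with equality when $\rho_{ij}=0$.*

**Lemma 2.** *If $\nu\ge7$, then $\operatorname{Var}T_1\le K\lambda^2\big(q^2/\nu^2+D_F^2/\nu\big)$.*

*Proof of Proposition 2.* By Lemma 1, $\mathbb E(T_1-\widetilde T_1)\ge\frac23D_F^2$. By Lemma 2, independence and $\lambda\ge1$,
$$
\operatorname{Var}(T_1-\widetilde T_1)\le K\lambda^2\big(q^2/\nu^2+D_F^2/\nu\big).
$$
Bound $\mathbb P(T_1-\widetilde T_1\le0)$ by Chebyshev's inequality and apply (1). ∎

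*Proof of Theorem 1(a) and (b).* The diagonal entries of $\Omega_{\mathcal C}^{-1}$ are at least its smallest eigenvalue, so $\lambda\le\operatorname{cond}(\Omega_{\mathcal C})$. On $\Theta_{n1}(b)$, for large $n$, (2) therefore gives
$$
1-\beta_n\le\frac{Kb_0^2}{\alpha}\left(\frac1{c^2b^4}+\frac1{cb^2q}\right).
$$
This is at most $\epsilon$ for large $b$.

Without a bound on the condition number, use $\lambda^2\le(1+D_F)^2\le2+2D_F^2$ in (2). The upper limit of the bound is then at most $K(b^{-4}+\gamma b^{-2})/(\alpha c^2)$. This completes (a).

For (b), note that $D_F^2\le\operatorname{tr}R^2\le\lambda q$. Hence $1/(\nu D_F^2)\le\lambda q/(\nu D_F^4)$. As $\lambda$ and $q/\nu$ are bounded, (2) gives $1-\beta_n=O\big(1/(\alpha_nD_F^4)\big)$. ∎

*Proof of Lemma 1.* Changing the sign of a column if necessary, assume $\rho=\rho_{ij}\ge0$. Represent the two columns as
$$
x=\sqrt\rho\,w+\sqrt{1-\rho}\,x',\qquad y=\sqrt\rho\,w+\sqrt{1-\rho}\,y',
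$$
where $w,x',y'$ are independent standard normal vectors in $\mathbb R^\nu$. Put
$$
A(x)=xx^\top-\frac{|x|^2}{\nu}I,\qquad F(x)=\frac{A(x)}{|x|^2},\qquad G(w)=\mathbb E[F(x)\mid w].
$$
Then $r_{ij}^2-1/\nu=\langle F(x),F(y)\rangle$. Since $x$ and $y$ are i.i.d. given $w$,
$$
\mathbb Er_{ij}^2-1/\nu=\mathbb E\|G(w)\|_F^2 .
$$
If $\rho=0$, then $G=\mathbb EF(x)=0$, which gives the equality case.

Given $x$, the vector $w$ is $\mathbf N_\nu(\sqrt\rho\,x,(1-\rho)I)$, so $\mathbb E[A(w)\mid x]=\rho A(x)$. Using $\|A(x)\|_F^2=(1-1/\nu)|x|^4$, we obtain
$$
\mathbb E\langle G(w),A(w)\rangle=\rho\,\mathbb E\langle F(x),A(x)\rangle=\rho(\nu-1),\qquad
\mathbb E\|A(w)\|_F^2=(\nu-1)(\nu+2).
$$
The Cauchy–Schwarz inequality gives $\mathbb E\|G(w)\|_F^2\ge\rho^2(\nu-1)/(\nu+2)$. ∎

For Lemma 2 we need the Poincaré inequality in a form that allows singularities at zero columns.

**Lemma 3.** *Let $Y=(Y_1,\dots,Y_k)$ consist of jointly normal vectors in $\mathbb R^\nu$, $\nu\ge3$, with any mean and with joint covariance $0\prec\Sigma\preceq\lambda I$. Let $f$ be a bounded vector-valued function that is $C^1$ where all $y_j\ne0$, with Jacobian $f'$. Then*
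$$
\mathbb E|f(Y)-\mathbb Ef(Y)|^2\le2\lambda\,\mathbb E\|f'(Y)\|_F^2 .
$$

*Proof.* Write $Y=a+Z$ with $Z$ centred. Let $Z^*$ be an independent copy of $Z$, and set $Z(t)=Z\cos t+Z^*\sin t$. Almost surely, $Z_j$ and $Z_j^*$ are linearly independent, and their span misses $a_j$ if $a_j\ne0$. Thus the path $a+Z(t)$ stays in the set where $f$ is $C^1$.

For each $t$, the pair $(Z(t),\dot Z(t))$ has the law of $(Z,Z^*)$. Integrating along the path and using Cauchy–Schwarz,
$$
\begin{aligned}
\mathbb E|f(Y)-\mathbb Ef(Y)|^2&=\tfrac12\,\mathbb E|f(a+Z^*)-f(a+Z)|^2\\
&\le\frac\pi4\int_0^{\pi/2}\mathbb E\big|f'(a+Z(t))\dot Z(t)\big|^2\,dt
\le\frac{\pi^2}8\lambda\,\mathbb E\|f'(Y)\|_F^2 .
\end{aligned}
$$
Finally, $\pi^2/8<2$. ∎

*Proof of Lemma 2.* Let $P_i=I-u_iu_i^\top$, so that the Jacobian of $U_i\mapsto u_i$ is $P_i/|U_i|$. Denote by $g_i$ the gradient of $T_1$ in $U_i$. For $j\ne i$, denote by $H_{ij}$ the Jacobian of $g_i$ in $U_j$. Then
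$$
g_i=\frac4{|U_i|}\sum_{j\ne i}r_{ij}P_iu_j,\qquad
H_{ij}=\frac{4\,P_i(u_ju_i^\top+r_{ij}I)P_j}{|U_i|\,|U_j|}.
$$

Condition on $U_i$. The other columns are $U_j=\rho_{ij}U_i+Z_j$, where the matrix $Z=(Z_j)_{j\ne i}$ has i.i.d. centred normal rows. Their covariance is a Schur complement of $R$, so it is positive definite and at most $\lambda I$.

The reflection $Q=2u_iu_i^\top-I$ fixes $U_i$, and $QZ$ has the law of $Z$. Applying $Q$ to all columns therefore preserves their conditional law. It also preserves each $r_{ij}$ and changes the sign of each $P_iu_j$. Hence
$$
\mathbb E[g_i\mid U_i]=0 .
$$

Apply Lemma 3 to $T_1$. Then apply it, conditionally on $U_i$, to $g_i$, which is bounded when $U_i$ is fixed. This gives
$$
\operatorname{Var}T_1\le2\lambda\sum_i\mathbb E|g_i|^2\le4\lambda^2\sum_{i\ne j}\mathbb E\|H_{ij}\|_F^2.\tag{3}
$$

Fix $i\ne j$ and write $x=U_i$, $y=U_j$. Projections do not increase the Frobenius norm, and $\|u_ju_i^\top+r_{ij}I\|_F^2=1+(\nu+2)r_{ij}^2$. Therefore
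$$
\frac1{16}\,\mathbb E\|H_{ij}\|_F^2
\le\mathbb E\frac1{|x|^2|y|^2}+(\nu+2)\,\mathbb E\frac{\langle x,y\rangle^2}{|x|^4|y|^4}
\le\mathbb E\frac1{|x|^4}+(\nu+2)\,\mathbb E\frac{\langle x,y\rangle^2}{|x|^8}.
$$
The second step uses $2st\le s^2+t^2$ and the exchangeability of $x$ and $y$.

Now $\mathbb E[\langle x,y\rangle^2\mid x]\le\rho_{ij}^2|x|^4+|x|^2$. The inverse chi-square moments are
$$
\mathbb E|x|^{-4}=\frac1{(\nu-2)(\nu-4)},\qquad \mathbb E|x|^{-6}=\frac1{(\nu-2)(\nu-4)(\nu-6)}.
$$
For $\nu\ge7$ it follows that $\mathbb E\|H_{ij}\|_F^2\le K(\nu^{-2}+\rho_{ij}^2/\nu)$. Summing in (3) proves the lemma. ∎

### C.3 Lower bound of the separation rate

**Lemma 4.** *Let $A$ be a random symmetric matrix with finitely many values and $\|A\|<1$, and let $A^*$ be an independent copy. Write $\mathbb E_A$ for expectation under $s$ i.i.d. observations from $\mathbf N(0,I+A)$. Every test with $\mathbb E_0\phi\le\alpha$ satisfies*
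$$
\min_A\mathbb E_A\phi\le\alpha+\Big(\mathbb E\det(I-AA^*)^{-s/2}-1\Big)^{1/2}.
$$

*Proof.* Let $\ell_A$ be the likelihood ratio with respect to $A=0$. For two values $A$ and $B$, the matrix $V=(I+A)^{-1}+(I+B)^{-1}-I$ is positive definite, and $(I+A)V(I+B)=I-AB$. A Gaussian integral gives
$$
\mathbb E_0[\ell_A\ell_B]=\big(\det(I+A)\det V\det(I+B)\big)^{-s/2}=\det(I-AB)^{-s/2}.
$$
If $\ell$ is the average of $\ell_A$ over $A$, then
$$
\min_A\mathbb E_A\phi\le\mathbb E_0[\phi\ell]\le\alpha+\mathbb E_0|\ell-1|\le\alpha+(\mathbb E_0\ell^2-1)^{1/2}.
$$
Combining the two displays proves the lemma. ∎

We apply this to the *random spike* $A=\theta vv^\top/m$, where $v$ is uniform on $\{\pm1\}^m$, $m\ge2$, and $0<\theta\le\theta_0:=\min(1/2,b_0-1)$.

The matrix $I+A$ has condition number $1+\theta\le b_0$ and off-diagonal correlations $\pm\theta/(m+\theta)$. Its correlation matrix is therefore at Frobenius distance
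$$
\frac{\theta\sqrt{m(m-1)}}{m+\theta}\ge\frac\theta2\tag{4}
$$
from the identity. Moreover, if $2s\theta^2<m$, then
$$
\mathbb E\det(I-AA^*)^{-s/2}
=\mathbb E\Big(1-\frac{\theta^2\langle v,v^*\rangle^2}{m^2}\Big)^{-s/2}
\le\mathbb E\,e^{s\theta^2\langle v,v^*\rangle^2/m^2}
\le\Big(1-\frac{2s\theta^2}m\Big)^{-1/2}.\tag{5}
$$
The first inequality uses $(1-t)^{-1/2}\le e^t$ on $[0,1/2]$. The second holds because the even moments of a sum of $m$ independent signs are at most those of $\mathbf N(0,m)$.

*Proof of Theorem 1(c).* Take $m=q$, $s=n$ and $\theta=2b\sqrt{q/n}$, with $b$ so small that $2b\sqrt\kappa\le\theta_0$ and $8b^2<1$. Add the spike to the $\mathcal C\times\mathcal C$ block of the covariance matrix $I_p$. By (4), the resulting precision matrices lie in $\Theta_{n1}(b)$.

Since $\mathbf N_p(0,I)\in\mathcal M_{G_0}$, Lemma 4 and (5) give, for every level-$\alpha$ test,
$$
\inf_{\Theta_{n1}(b)}\mathbb E\phi\le\alpha+\big((1-8b^2)^{-1/2}-1\big)^{1/2}.
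$$
The right side does not depend on $n$ and is below $\beta$ for small $b$. ∎

This completes the proof of the main theorem.

### C.4 Proof for the strong alternative

Let $r$ be the cosine between two independent standard normal vectors in $\mathbb R^\nu$, and put $\tau(t)=\mathbb P(\nu r^2\ge t)$. The density of $r$ is proportional to $(1-r^2)^{(\nu-3)/2}$. Hence, for $0<a\le1$,
$$
a\,\mathbb P(|r|\ge a)\le\mathbb E\big[|r|\mathbf 1\{|r|\ge a\}\big]=(1-a^2)^{(\nu-1)/2}\,\mathbb E|r| .
$$
Take $a^2=t/\nu$ and use $\mathbb E|r|\le\nu^{-1/2}$. Since $\tau(t)=0$ for $t>\nu$, we obtain
$$
\tau(t)\le\sqrt{e/t}\;e^{-t/2}\qquad\text{for all }t>0.\tag{6}
$$

*Proof of Theorem 2.* (a) Put $\rho=D_\infty$ and $t=\nu\rho^2/9$. If $t<e$, the claimed bound exceeds $8e^{-e/2}>1$, so assume $t\ge e$.

After a sign change, two columns $x,y$ have correlation $\rho$. The vector $y-\rho x$ is independent of $x$, and $x-\rho y$ is independent of $y$. Outside an event of probability at most $2\tau(t)$, the cosines of both pairs are below $\rho/3$ in absolute value.

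Suppose this holds and, by symmetry, that $|x|\ge|y|$. Then $|y-\rho x|\le2|x|$, so
$$
\langle x,y\rangle=\rho|x|^2+\langle x,y-\rho x\rangle>\frac\rho3|x|^2\ge\frac\rho3|x|\,|y| .
$$
Consequently,
$$
\mathbb P(\nu T_2\le t)\le2\tau(t),\qquad t=\nu D_\infty^2/9.\tag{7}
$$
A union bound gives $\mathbb P(\nu\widetilde T_2\ge t)\le\binom q2\tau(t)$. Thus $\mathbb P(\widetilde T_2\ge T_2)\le q^2\tau(t)\le q^2e^{-t/2}$, and (1) proves (a).

(b) In both cases $\nu D_\infty^2\ge72\log q$ for large $n$. Part (a) then gives $1-\beta_n\le2/(\alpha_nq^2)$.

(c) Let $\rho=b\sqrt{\log(q)/n}$, which tends to zero. Fix $\lfloor q/2\rfloor$ disjoint pairs in $\mathcal C$ and choose one, $\{i,j\}$, uniformly. With $e_i$ the coordinate vectors, set $A=\rho(e_ie_j^\top+e_je_i^\top)$. Then $(I+A)^{-1}\in\Theta_{n2}(b)$. Distinct pairs give $AA^*=0$, so
$$
\mathbb E\det(I-AA^*)^{-n/2}-1\le\frac{(1-\rho^2)^{-n}}{\lfloor q/2\rfloor}=q^{b^2-1+o(1)}\to0 .
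$$
Lemma 4 finishes the proof. ∎

### C.5 Proof for the union alternative

*Proof of Theorem 3.* Let $t>0$ and let $n$ be large. For a copy, Lemmas 1 and 2 give $\mathbb P(\widetilde S_1\ge t)\le K/t^2$. Since $4\log q-\log\log q\ge3\log q$, (6) gives
$$
\mathbb P(\widetilde S_2\ge t)\le q^2\,\tau(t+4\log q-\log\log q)\le e^{-t/2}.
$$
Fix $t$ so that $\mathbb P(\widetilde T_3\ge t)\le\alpha\epsilon/4$. By (1), it suffices to show that $\mathbb P(T_3\le t)\le\alpha\epsilon/4$ uniformly on $\Theta_{n3}(b)$, for large $b$ and $n$.

On $\Theta_{n1}(b)$, Lemma 1 gives $\mathbb ES_1\ge cb^2/3$. Once this exceeds $2t$, Chebyshev's inequality and Lemmas 1 and 2 give
$$
\mathbb P(S_1\le t)\le\frac{4\operatorname{Var}S_1}{(\mathbb ES_1)^2}\le Kb_0^2\Big(\frac1{c^2b^4}+\frac1{cb^2q}\Big),
$$
which is small enough for large $b$.

On $\Theta_{n2}(b)$ with $cb^2\ge45$, we have $\nu D_\infty^2/9\ge5\log q$. By (7), $S_2>\log q>t$ with probability at least $1-2\tau(5\log q)$, which tends to one. This proves (a).

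Part (b) follows from Theorem 1(c), because $\Theta_{n1}(b)\subset\Theta_{n3}(b)$. ∎

If $|\mathcal H|$ is bounded, replacing $\nu$ by $n$ in the definition of $T_3$ turns $S_1$ into $(n/\nu)S_1+O(1)$ and $S_2$ into $S_2+O(1)$. The errors are deterministically bounded, so the same proof applies.

### C.6 Necessity of the added conditions

*Proof of Proposition 3.* Pass to a subsequence on which $\nu/n\to0$. Fix an integer $k>4b^2\gamma/\theta_0^2$ and put $m=\lfloor q/k\rfloor$. Let $A$ consist of $k$ independent spikes of strength $\theta_0$ on disjoint blocks of $\mathcal C$ of size $m$, with zeros elsewhere.

The covariance $I+A$ has condition number $1+\theta_0\le b_0$, and (4) gives $D_F^2\ge k\theta_0^2/4>b^2\gamma$. Its inverse therefore lies in $\Theta_{n1}(b)$ for large $n$.

By Appendix C.1, the MC-GoF test is a randomised level-$\alpha$ test based on $W$, which has only $\nu$ rows. Apply Lemma 4 with $s=\nu$, and apply (5) to each of the independent blocks. This yields
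$$
\inf_{\Theta_{n1}(b)}\beta_n\le\alpha+\Big((1-2\nu\theta_0^2/m)^{-k/2}-1\Big)^{1/2}.
$$
The right side tends to $\alpha$ because $\nu/m\to0$. ∎

*Counterexample for Remark 1.* Here alone we use the theorem of Schott (2005): if $R=I$, $\nu\to\infty$ and $q/\nu\to\gamma\in(0,\infty)$, then $T_1-q(q-1)/\nu$ converges in law to $\mathbf N(0,4\gamma^2)$.

Take $\mathcal H=\emptyset$, $q=n$, $\alpha_n=1/\log n$ and $M\ge2\log n$. Let the variances be one, with correlation $1/2$ on $k$ disjoint pairs and zero elsewhere. The condition number is $3$, and $D_F^2=k/2$.

For fixed $k$, the variable $T_1-q(q-1)/\nu$ has mean in $[0,2k]$ and bounded variance, by Lemmas 1 and 2. It is therefore bounded in probability. For every fixed $t$, Schott's theorem and $M\to\infty$ show that the fraction of copies with $T_1(\widetilde X^{(m)})-q(q-1)/\nu\ge t$ has a positive limit in probability.

Since $\alpha_n\to0$, the power tends to zero for each fixed $k$. It then also tends to zero when $k=k_n\to\infty$ sufficiently slowly, although $D_F\to\infty$. ∎
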